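\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{A Sharp Rate Threshold for Preemption in Coded Communication over Many Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A status update is encoded into $N$ packets, one per path, and is decoded when any $K$ of them arrive. On exponential servers without coding, preempting old packets minimizes the Age of Information (AoI). With coding it may not, and the best policy has not been known. We find it for the AoI quantiles and the mean Peak AoI (PAoI), in the limit of many independent, identically distributed paths at a fixed code rate. Periodic sampling with a fixed packet deadline is asymptotically optimal among all sampling and scheduling policies, even those with feedback. This holds for general stationary processes of transmission opportunities. For exponential service with erasure probability $\varepsilon$, the optimum is explicit, and full preemption minimizes the limiting mean PAoI if and only if $R=K/((1-\varepsilon)N)$ is at most $1/2$. In that range it also minimizes every AoI quantile, while as $R\to1$ it loses a factor of two. For exponential service we also give non-asymptotic bounds for unequal paths, and determine the limiting minimum time-average AoI exactly for $R\le1/2$ and within a factor $12/11$ otherwise.
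\end{abstract}

\section{Introduction}

Spreading an erasure-coded update over several paths protects it against slow and lossy links, as the receiver only needs the fastest $K$ packets out of $N$. Coding also changes the meaning of a stale packet. Without coding, an old packet has no advantage over a fresh one, and on exponential servers preemption minimizes the Age of Information (AoI)~\cite{kaul} in the sense of stochastic ordering~\cite{bedewy}. With coding, an old packet may be the last one needed to complete a block.

Chiariotti, Soret, and Popovski~\cite{csp} studied this conflict in the $D/M/(K,N)/L$ fork-join queue, in which blocks are generated periodically and each path keeps at most $L$ packets. They found numerically that full preemption, $L=1$, gives the best Peak AoI (PAoI) for some codes, while a short queue is better for others. This leaves two questions. What is the lowest age that any policy can reach, if it may sample irregularly, reorder packets, and coordinate the paths through feedback? And for which codes does full preemption reach it?

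In this work, we answer both questions for the AoI quantiles and the mean PAoI when the number of paths is large. As in~\cite{csp}, each path carries one packet of each block, and erased packets are not retransmitted. Unless stated otherwise, the paths are independent and identically distributed, with erasure probability $\varepsilon$, and $N\to\infty$ with $K/((1-\varepsilon)N)\to R\in(0,1)$. We prove the following:
\begin{itemize}
\item A policy with two parameters and no feedback is asymptotically optimal among all policies. It generates a block every $\tau$ seconds, serves each queue First Come First Serve (FCFS), and drops packets at age $D$. We also obtain the exact trade-off between mean latency and mean PAoI. The transmission opportunities on a path may form a general stationary point process, so blockages and rate fluctuations with memory are covered (Theorem~\ref{th:limit}).
\item For exponential paths with unequal rates and erasure probabilities, and finite $N$, we bound the best probability of meeting an age target from both sides. The bounds differ by a prescribed error probability and a relative change of order $\sqrt{(\log N)/K}$ in the code rate (Theorem~\ref{th:finite}).
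\item We give a necessary and sufficient condition for full preemption to be asymptotically optimal, whenever the gaps between opportunities have a continuous distribution (Theorem~\ref{th:crit}).
\item For exponential service, the condition is $R\le1/2$ for the mean PAoI and $R\le1/(1+q)$ for the $q$-quantile of the AoI. Two buffer places suffice to minimize the mean PAoI up to $R\approx0.949$, and the loss from full preemption tends to a factor of two as $R\to1$. We find the minimum time-average AoI for $R\le1/2$; for larger $R$ we only determine it within a factor $12/11$ (Theorem~\ref{th:exp}).
\end{itemize}

Sec.~\ref{sec:related} reviews earlier work, and Sec.~\ref{sec:model} defines the model. Sec.~\ref{sec:single} proves an extremal inequality for one path, which Sec.~\ref{sec:multi} turns into a converse for the whole system. Sec.~\ref{sec:pre} derives the preemption threshold, Sec.~\ref{sec:num} gives numerical values, and Sec.~\ref{sec:conc} lists what remains open.

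\section{Related Work}\label{sec:related}

Redundancy in fork-join queues has mostly been studied for its effect on latency and cost~\cite{joshi}. The closest work to ours is~\cite{csp}, from which we take the model and the question. It derives latency and PAoI distributions for given buffer sizes, but no bound over general policies. Buyukates and Ulukus~\cite{buyukates} optimize the code in a distributed computing system with $K$ proportional to $N$, serving one update at a time. Zhong \emph{et al.}~\cite{zhong} study a related rule for multicast, in which an update is replaced once enough receivers have it. Talak and Modiano~\cite{talak} show that age and delay can conflict in multi-server systems.

Optimality over all policies is better understood without coding or with a single channel. Bedewy \emph{et al.}~\cite{bedewy} prove it for preemptive last-generated-first-served scheduling with replication on exponential servers. Li \emph{et al.}~\cite{li} optimize sampling and preemption on one server, including for AoI quantiles, and Feng and Yang~\cite{feng} treat rateless codes on one erasure channel. Recently, Banerjee and Ulukus~\cite{banerjee} considered updates of $k$ sub-packets over $c$ slotted erasure channels with feedback. They report the structure of an optimal policy for $k=c=2$, and policies within a factor 2 of the minimum average age in general. Their sub-packets may be repeated on any channel, so neither model contains the other.

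Our single-path analysis builds on known ideas. Proving that a regular input is optimal by convexity and averaging over shifts goes back to Hajek~\cite{hajek} and to Altman \emph{et al.}~\cite{altman}. That submodularity and translation invariance imply convexity is a basic fact about L-convex functions~\cite{murota}. The optimality of greedy matching to intervals is due to Glover~\cite{glover}. Queues with bounded sojourn times are classical~\cite{daley}, and the series in Lemma~\ref{lem:closed} is the one in Erlang's waiting time formula~\cite{erlang}. Here we apply the convexity argument jointly to generation times and deadlines, and then extend it to times that a policy chooses after observing the channels.

\section{System Model}\label{sec:model}

We write $x^+=\max(x,0)$. There are $N$ independent paths. Path $j$ offers \emph{transmission opportunities} at the points of a stationary, simple, almost surely nonempty point process of intensity $\mu_j\in(0,\infty)$. Its counting function is $\Pi_j$, so that $\Pi_j(0)=0$ and $(s,t]$ contains $\Pi_j(t)-\Pi_j(s)$ opportunities. We call the path \emph{exponential} if $\Pi_j$ is Poisson. By memorylessness, this is the exponential server of~\cite{csp}.

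The source generates blocks at times $g_i\ge0$ of its choice, finitely many in any bounded interval. Each block has one packet for each path. At an opportunity, a path may transmit one of its packets generated before that instant. The packet then leaves the system, and is erased with probability $\varepsilon_j<1$, independently of all opportunities and of the past. A block is decoded when $K$ of its packets have been received. This happens at time $g_i+D_i$, where the latency $D_i$ is infinite if the block is lost. We set
\[
w_j=1-\varepsilon_j,\qquad w=\sum_jw_j,\qquad \Lambda=\sum_j\mu_j,\qquad R_N=K/w,
\]
and assume that the effective code rate $R_N$ is less than 1.

A \emph{policy} chooses the generation times and the packet sent at each opportunity. It may use private randomness, the outcomes of earlier transmissions, and all opportunities on all paths, \emph{including future ones}. It is \emph{fully preemptive} if every new block causes all older packets to be dropped.

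The \emph{$(\tau,D)$ policy} generates blocks at times $\tau,2\tau,\ldots$, serves every queue FCFS, and drops packets when they reach age $D$. It is causal, needs no feedback, and stores at most $\lceil D/\tau\rceil$ packets per path. The system of~\cite{csp} is the case $D=L\tau$. Indeed, each of its queues holds a consecutive run of the newest packets, so a packet is pushed out exactly at age $L\tau$.

The AoI $\theta(t)$ is $t$ minus the generation time of the newest decoded block, with $\theta(0)=0$. Over a horizon $T$, its distribution and its time average are
\[
P_T(x)=\frac1T\int_0^T\PP(\theta(t)\le x)\,dt,\qquad \bar\theta_T=\int_0^\infty(1-P_T(x))\,dx.
\]
An \emph{update} is a decoding that lowers the AoI, and its PAoI is the AoI just before it. Let there be $n_T$ updates by time $T$, with latencies $D_{(k)}$ and peaks $\Delta_k$. Telescoping gives $\sum_k\Delta_k+\theta(T)=T+\sum_kD_{(k)}$. The mean update interval, mean latency, and mean PAoI are
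\[
\bar\tau_T=\frac{T}{\E n_T},\qquad \bar D_T=\frac{\E\sum_kD_{(k)}}{\E n_T},\qquad
\bar\Delta_T=\frac{\E[\sum_k\Delta_k+\theta(T)]}{\E n_T}=\bar\tau_T+\bar D_T,
\]
with $\bar\Delta_T=\infty$ if $\E n_T=0$. We always let $T\to\infty$ before $N\to\infty$. The results hold whether long-run values are defined by upper or lower limits in $T$.

\section{Analysis: A Single Path}\label{sec:single}

In this section we fix one path and omit its index. A \emph{window} is an interval $(g,d]$ with $g<d$, and a \emph{family} is a finite multiset of windows. For a family $S$, let $M(S)$ be the largest number of its windows that can be matched to distinct opportunities lying in them. This bounds the number of packets that any scheduler can transmit within their windows.

\subsection{Concavity in the Generation Times and Deadlines}

A family $(g_i,d_i]$, $1\le i\le n$, is \emph{sorted} if both sequences are nondecreasing. Let $u_i=\Pi(g_i)$ and $v_i=\Pi(d_i)$, so that window $i$ contains the opportunities numbered $u_i+1,\ldots,v_i$. Serve a sorted family FCFS, dropping packet $i$ at time $d_i$. The value $z_i^*$ of $\Pi$ when packet $i$ leaves satisfies
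\begin{equation}\label{eq:fcfs}
z^*_i=\min\{\max(z^*_{i-1},u_i)+1,\;v_i\},\qquad z_0^*=-\infty,
\end{equation}
and the packet is transmitted if and only if $\max(z^*_{i-1},u_i)<v_i$.

\begin{lemma}\label{lem:concave}
On a sorted family $S$, FCFS transmits $M(S)$ packets. Moreover, $\E M(S)$ is a concave function of $(g_1,\ldots,g_n,d_1,\ldots,d_n)$ on the set of sorted families.
\end{lemma}

\begin{proof}
For arbitrary $\mathbf u,\mathbf v\in\mathbb Z^n$, and with $z_0=-\infty$, define
\begin{equation}\label{eq:psi}
\Psi(\mathbf u,\mathbf v)=\min_{\mathbf z\in\mathbb Z^n,\ \mathbf z\le\mathbf v}\ \sum_{i=1}^n\big(\max\{z_{i-1}+1,\,u_i+1,\,z_i\}-z_i\big).
\end{equation}
We first show that $\Psi=n-M(S)$ for a sorted family. At $\mathbf z^*$, term $i$ is 1 if FCFS drops packet $i$ and 0 otherwise. Let $c_i^*$ and $c_i$ be the partial sums at $\mathbf z^*$ and at any feasible $\mathbf z$. We claim that $c_i\ge c_i^*$ and $c_i+z_i\ge c_i^*+z_i^*$. By induction,
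\[
c_i+z_i\ge c_{i-1}+\max(z_{i-1},u_i)+1\ge c^*_{i-1}+\max(z^*_{i-1},u_i)+1=c_i^*+z_i^*.
\]
If FCFS transmits packet $i$, then $c_i\ge c_{i-1}\ge c_{i-1}^*=c_i^*$. Otherwise $z_i^*=v_i\ge z_i$, and the display gives $c_i\ge c_i^*$. Thus $\Psi=c_n^*\ge n-M(S)$.

Conversely, take a maximum matching. As the family is sorted, two opportunities assigned in reverse order can be swapped, so we may assume that the matching preserves order. Let $z_i$ be the number of the opportunity matched to window $i$, or $\max(z_{i-1},u_i)$ if there is none. Then $\mathbf z\le\mathbf v$, matched windows contribute 0 to~\eqref{eq:psi}, and the others contribute 1. Hence $\Psi=c_n^*=n-M(S)$.

A function $h$ is submodular if $h(\mathbf x\vee\mathbf y)+h(\mathbf x\wedge\mathbf y)\le h(\mathbf x)+h(\mathbf y)$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. A maximum of shifted coordinates is submodular, so the sum in~\eqref{eq:psi} is submodular in $(\mathbf z,\mathbf u)$. If $\mathbf z$ and $\mathbf z'$ are minimizers for $(\mathbf u,\mathbf v)$ and $(\mathbf u',\mathbf v')$, then $\mathbf z\vee\mathbf z'$ and $\mathbf z\wedge\mathbf z'$ are feasible for $\mathbf v\vee\mathbf v'$ and $\mathbf v\wedge\mathbf v'$. Therefore $\Psi$ is submodular. It changes by at most 1 when one argument changes by 1, and it is unchanged when the same integer is added to all arguments.

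Now define, on all of $\mathbb R^{2n}$,
\[
H(\mathbf g,\mathbf d)=\E\,\Psi\big(\Pi(g_1),\ldots,\Pi(g_n),\Pi(d_1),\ldots,\Pi(d_n)\big).
\]
This function is Lipschitz because $\E|\Pi(t)-\Pi(s)|=\mu|t-s|$. It is submodular because the nondecreasing map $\Pi$ commutes with maxima and minima. By stationarity, it is unchanged when the same real number is added to all arguments.

Convolution with a smooth, compactly supported probability density preserves the last two properties. The Hessian $(h_{kl})$ of the smoothed function therefore has nonpositive off-diagonal entries and zero row sums, so that
\[
\sum_{k,l}h_{kl}\xi_k\xi_l=\sum_{k<l}(-h_{kl})(\xi_k-\xi_l)^2\ge0.
\]
Thus $H$ is a limit of convex functions and is convex. On sorted families, $\E M(S)=n-H$.
\end{proof}

\subsection{Periodic Windows Are Extremal}

Let $p_i$ be the probability that the $(\tau,D)$ policy transmits its $i$-th packet. Recursion~\eqref{eq:fcfs} is monotone, so removing the first packet can only help the others. By stationarity, $p_i\le p_{i-1}$. We define
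\[
f(\tau,D)=\lim_{i\to\infty}p_i=\inf_ip_i.
\]

\begin{lemma}\label{lem:extremal}
The function $f$ is concave, continuous, and nondecreasing in each argument on $(0,\infty)^2$. If $S$ is any deterministic family of $n$ windows with mean length $D$, contained in an interval of length $T$, then
\begin{equation}\label{eq:extremal}
\E M(S)\le n\,f(T/n,D).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:concave}, $(p_1+\cdots+p_m)/m$ is concave in $(\tau,D)$, and so is its limit $f$. A nonnegative concave function on $(0,\infty)^2$ is continuous and nondecreasing.

Suppose that $S$ contains windows with $g<g'<d'<d$. Replace $(g,d]$ and $(g',d']$ by $(g,d']$ and $(g',d]$. A point of the inner window lies in both new windows, and a point of the outer one lies in at least one, so $M$ does not decrease. The total length is unchanged and $\sum_ig_id_i$ increases. After finitely many such steps, $S$ is sorted.

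Extend it by $g_{i+n}=g_i+T$ and $d_{i+n}=d_i+T$, which keeps it sorted. For $0\le s<n$, let $S_s$ consist of windows $s+1,\ldots,s+mn$. It contains $m-1$ translates of $S$ in disjoint intervals, so $\E M(S_s)\ge(m-1)\E M(S)$. Averaging the endpoint vectors of $S_0,\ldots,S_{n-1}$ gives $mn$ windows of length $D$, spaced exactly $T/n$ apart. By Lemma~\ref{lem:concave}, the $(T/n,D)$ policy satisfies
\[
p_1+\cdots+p_{mn}\ge(m-1)\,\E M(S).
\]
Divide by $m$ and let $m\to\infty$.
\end{proof}

\subsection{The Exponential Case}

\begin{lemma}\label{lem:closed}
On an exponential path of rate $\mu$, we have $f(\tau,D)=1-1/W_{\mu\tau}(\mu D)$, where
\begin{equation}\label{eq:W}
W_\tau(s)=\sum_{k=0}^{\lfloor s/\tau\rfloor}\frac{(k\tau-s)^k}{k!}\,e^{s-k\tau}.
\end{equation}
\end{lemma}

\begin{proof}
Rescale time so that $\mu=1$. The sojourn times of the packets satisfy
\begin{equation}\label{eq:sojourn}
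X_i=\min\{(X_{i-1}-\tau)^++E_i,\;D\},\qquad X_0=0,
\end{equation}
with independent unit exponentials $E_i$. This chain moves to $D$ with probability at least $e^{-D}$ from every state, so it converges in total variation to a stationary variable $X$. Let $G(s)=\PP(X\ge s)$, so that $f=1-G(D)$.

Put $Y=(X-\tau)^+$, and let $E$ be an independent unit exponential. On $[0,D]$ we have $G(s)=\PP(Y+E\ge s)$. For almost every $s$ in this range, the density of $Y+E$ is $\PP(Y<s\le Y+E)=G(s)-G(s+\tau)$. Hence $W(s)=G(D-s)/G(D)$ is absolutely continuous on $[0,D]$ and solves
\[
W'(s)=W(s)-W(s-\tau),\qquad W(0)=1,\qquad W(s)=0\ \text{ for }s<0.
\]
This equation determines $W$ on successive intervals of length $\tau$, and~\eqref{eq:W} solves it. Finally, $W(D)=1/G(D)$.
\end{proof}

The next bound is a Poisson version of the inequality for self-bounding functions in~\cite{blm}.

\begin{lemma}\label{lem:mgf}
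On an exponential path, $\E e^{sM(S)}\le\exp\{(e^s-1)\E M(S)\}$ for every deterministic family $S$ and every $s\ge0$.
\end{lemma}

\begin{proof}
We use two facts about a Poisson process of rate $\mu$ on a bounded interval~\cite[Chs.~19--20]{last}. The derivative in $\mu$ of the mean of a bounded functional is the integral over $t$ of its expected increment when a point is added at $t$. Also, a bounded increasing functional and a bounded decreasing one have nonpositive covariance.

As a function of the set of opportunities, $M=M(S)$ is the rank function of a transversal matroid. Let $A$ be the Lebesgue measure of the set of times at which an added point would raise $M$ by one. Then $M$ is increasing and, by submodularity of rank, $A$ is decreasing. Hence
\[
\frac{d}{d\mu}\E e^{sM}=(e^s-1)\E[e^{sM}A]\le(e^s-1)\,\E e^{sM}\,\E A=(e^s-1)\,\E e^{sM}\,\frac{d}{d\mu}\E M.
\]
Divide by $\E e^{sM}$ and integrate from $\mu=0$.
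\end{proof}

\section{Analysis: The $(K,N)$ System under Arbitrary Policies}\label{sec:multi}

We now return to $N$ paths, with matching numbers $M_j$ and functions $f_j$. From here on,
\[
f=\frac1w\sum_jw_jf_j,\qquad V(t)=\frac1w\sum_jw_j\PP(\Pi_j(t)=0).
\]
For identical paths, neither function depends on $N$. Let $\PP^0$ be the Palm distribution of a path, i.e., its law as seen from a typical opportunity. Let $X_-$ and $X_+$ be the gaps before and after that opportunity, which have the same distribution. The Palm--Khinchin formula~\cite{bb} states that
\begin{equation}\label{eq:palm}
\PP(\Pi(t)=0)=\mu\int_t^\infty\PP^0(X_+>s)\,ds.
\end{equation}
So for each $\rho\in(0,1)$ there is a unique $a_\rho>0$ with $V(a_\rho)=1-\rho$. For $q\ge0$ and $x>0$, define
\[
\mathcal C_\rho=\{(\tau,D):f(\tau,D)\ge\rho\},\quad
Q_\rho(q)=\min_{\mathcal C_\rho}\,(D+q\tau),\quad
F_\rho(x)=\sup_{\mathcal C_\rho}\frac{(x-D)^+}{\tau}.
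\]
We have $f\le\tau\max_j\mu_j$ and $f\le1-V(D)$, with equality in the latter when $D\le\tau$. Thus $\mathcal C_\rho$ is closed, convex, and closed under increasing either coordinate. It contains $(a_\rho,a_\rho)$, and its points have $D\ge a_\rho$ and $\tau$ bounded away from zero. It follows that
\[
a_\rho\le Q_\rho(q)\le(1+q)a_\rho,
\]
and that $Q_\rho(q)$ is concave, continuous, and strictly increasing in $q$. As $f$ is concave, $Q_\rho(q)$ is convex, hence continuous, in $\rho$. The functions $F_\rho$ and $Q_\rho$ are inverse to each other, in the sense that
\begin{equation}\label{eq:dual}
F_\rho(x)\le q\iff x\le Q_\rho(q).
\end{equation}

\subsection{Performance of the $(\tau,D)$ Policy}

Under the $(\tau,D)$ policy, the number of received packets of a block is a sum of independent Bernoulli variables with mean at least $wf(\tau,D)$. Losses are therefore rare once this mean is well above $K$.

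\begin{lemma}\label{lem:ach}
If the $(\tau,D)$ policy loses each block with probability at most $\delta<1$, then
\begin{equation}\label{eq:ach}
\liminf_TP_T(x)\ge(1-\delta)\min\Big\{1,\frac{(x-D)^+}{\tau}\Big\},\qquad
\limsup_T\bar\Delta_T\le\frac{\tau+D}{1-\delta}.
\end{equation}
\end{lemma}

\begin{proof}
If block $i$ is decoded, then $\theta(t)\le t-i\tau$ on $[i\tau+D,(i+1)\tau+D)$. This gives the first bound.

Suppose that the receiver holds block $i$, counting the initial state as block 0. Let $m$ be the length of the run of lost blocks that follows $i$, among those generated by time $T$. Until the next update or time $T$, the AoI is at most $\tau+D+m\tau$. These runs are disjoint, and their expected total length is at most $\delta T/\tau$. The numerator $A_T$ of $\bar\Delta_T$ thus satisfies
\[
T\le A_T\le(\E n_T+1)(\tau+D)+\delta T.
\]
Hence $(1-\delta)A_T\le(\E n_T+1)(\tau+D)$ and $\E n_T\to\infty$, which gives the second bound.
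\end{proof}

\subsection{Reduction to Deterministic Windows}

All our converses follow from a bound on one quantity,
\[
U_T(x)=\frac1T\,\E\sum_{i:\,g_i+D_i\le T}(x-D_i)^+.
\]
If $t>x$ and $\theta(t)\le x$, then $t\in[g_i+D_i,g_i+x]$ for some block $i$. Also, every update is a decoding. Therefore
\begin{equation}\label{eq:U}
P_T(x)\le U_T(x)+\frac xT,\qquad \frac{x-\bar D_T}{\bar\tau_T}\le U_T(x).
\end{equation}

The window of a decoded block is $(g_i,g_i+D_i]$. It depends on the opportunities, so Lemma~\ref{lem:extremal} does not apply to it directly. We will control all families on a grid at once.

Fix $0<b<K/2$ and $\eta>0$. Write $M(S)=\sum_jw_jM_j(S)$, and let $m(S)$ be its expectation with $S$ held fixed. A nonempty family with endpoints in $\eta\mathbb Z$ is \emph{atypical} if
\[
M(S)\ge(K-b)|S|\quad\text{and}\quad m(S)\le(K-2b)|S|.
\]
The \emph{weight} of a block is the sum of $w_j$ over the paths that have transmitted its packet. A decoded block is \emph{lucky} if its weight at decoding is less than $K-b$, and \emph{regular} otherwise. We will use the elementary bound
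\begin{equation}\label{eq:chernoff}
\min_{s\ge0}\{(e^s-1)(k-b)-sk\}=b+k\ln(1-b/k)\le-\frac{b^2}{2k},\qquad k>b.
\end{equation}

\begin{lemma}\label{lem:red}
The following hold under every policy.
\begin{enumerate}
\item[(a)] The expected number of lucky blocks decoded by time $T$ is at most $\Lambda Te^{-b^2/2K}$.
\item[(b)] Take $n\ge1$ regular blocks whose windows lie in an interval of length $T$. Let $S'$ be the family of their windows, rounded outwards to $\eta\mathbb Z$. Then $M(S')\ge(K-b)n$. If $S'$ is not atypical and $0<\rho w\le K-2b-2\eta\Lambda$, then these blocks satisfy $\sum_i(x-D_i)\le TF_\rho(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Condition on all opportunities and on the private randomness, and reveal the erasures in time order. For a block with $J$ received packets and weight $Y$, the process $\exp\{sJ-(e^s-1)Y\}$ is a supermartingale, because $1+w_j(e^s-1)\le e^{w_j(e^s-1)}$. Start it when the first packet of the block is selected for transmission. By the maximal inequality and~\eqref{eq:chernoff}, the block is lucky with conditional probability at most $e^{-b^2/2K}$. The expected number of blocks started by time $T$ is at most $\Lambda T$.

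(b) Let $S$ be the unrounded family. The actual transmissions give a matching on each path, so $M(S')\ge M(S)\ge(K-b)n$. If $S'$ is not atypical, it follows that $m(S')>(K-2b)n$. Rounding adds pieces of total length at most $2\eta n$, and $M_j$ grows by at most the number of opportunities in those pieces. Hence $m(S)\ge m(S')-2\eta\Lambda n\ge\rho wn$. If $D$ is the mean latency of the $n$ blocks, Lemma~\ref{lem:extremal} gives $f(T/n,D)\ge\rho$. Thus $n(x-D)/T\le F_\rho(x)$.
\end{proof}

\subsection{A Finite Number of Exponential Paths}

\begin{theorem}\label{th:finite}
Let the paths be exponential, with arbitrary $\mu_j$ and $\varepsilon_j$. Let $x>0$ and $\delta\in(0,1)$, set
\[
\lambda=\ln\frac{23(1+\Lambda x)^2}{\delta},\qquad\gamma=4\sqrt{\lambda/K},
\]
and suppose that $\gamma<1$. Then every policy satisfies
\[
\limsup_TP_T(x)\le\limsup_TU_T(x)\le F_{(1-\gamma)R_N}(x)+\delta.
\]
Conversely, if $(1+\gamma)R_N<1$, the $(\tau,D)$ policies satisfy
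\[
\sup_{\tau,D}\,\liminf_TP_T(x)\ge(1-\delta)\min\{1,F_{(1+\gamma)R_N}(x)\}.
\]
\end{theorem}

\begin{proof}
Take $b=\sqrt{2K\lambda}$, $\eta=1/(2\Lambda)$, and $\zeta=e^{-\lambda}$. Then $2b+2\eta\Lambda\le\gamma K<K$.

Lemma~\ref{lem:mgf}, independence, and the inequality $e^{sw_j}-1\le w_j(e^s-1)$ give $\E e^{sM(S)}\le\exp\{(e^s-1)m(S)\}$. By~\eqref{eq:chernoff} with $k=K-b$, a fixed family $S$ is atypical with probability at most $\zeta^{|S|}$.

There are $G\le(T/\eta+1)(x/\eta+2)$ grid windows that start in $[0,T]$ and have length at most $x+2\eta$. Let $Z$ be the largest size of an atypical family of such windows, or 0 if there is none. Summing over all multisets, including the empty one, gives
\[
\E e^Z\le\sum_S(e\zeta)^{|S|}=(1-e\zeta)^{-G}.
\]
Since $e\zeta<1/2$, Jensen's inequality yields $\E Z\le2e\zeta G$.

Consider the regular blocks decoded by time $T$ with latency at most $x$. If their rounded family is atypical, there are at most $Z$ of them. Otherwise Lemma~\ref{lem:red}(b) applies with $\rho=(1-\gamma)R_N$. Each block contributes at most $x$ to the sum defining $U_T(x)$. Adding the lucky blocks, we get
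\[
\limsup_TU_T(x)\le F_\rho(x)+8e\zeta\Lambda x(1+\Lambda x)+\zeta\Lambda x\le F_\rho(x)+\delta.
\]
With~\eqref{eq:U}, this proves the first claim.

If $f(\tau,D)\ge(1+\gamma)R_N$, the Chernoff bound shows that the $(\tau,D)$ policy loses each block with probability at most $\exp\{-\gamma^2K/(2+2\gamma)\}\le e^{-4\lambda}\le\delta$. Lemma~\ref{lem:ach} proves the second claim.
\end{proof}

\subsection{Many Stationary Paths}

By the \emph{many-path limit} we mean the following setting. All paths have the same law, of intensity $\mu$, and the same erasure probability $\varepsilon$. These are fixed, while $N\to\infty$ and $R_N\to R\in(0,1)$. The policy may depend on $N$.

\begin{theorem}\label{th:limit}
In the many-path limit, for any stationary opportunity process as in Sec.~\ref{sec:model}:
\begin{enumerate}
\item[(a)] For each $x>0$, the supremum over all policies of the long-run probability that the AoI is at most $x$ converges to $\min\{1,F_R(x)\}$. Thus the least achievable $q$-quantile of the AoI is $Q_R(q)$, for $0<q<1$.
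\item[(b)] The infimum over all policies of the mean PAoI converges to $Q_R(1)$.
\item[(c)] If the mean update interval and mean latency of a sequence of policies converge to $\tau\in(0,\infty)$ and $D<\infty$, then $(\tau,D)\in\mathcal C_R$. Conversely, each $(\tau,D)\in\mathcal C_R$ is the limit of pairs $(\tau_N,D_N)$ whose policies lose a vanishing fraction of the blocks, with latency at most $D+o(1)$ and mean PAoI at most $\tau+D+o(1)$.
\end{enumerate}
The optima in (a) and (b) are attained in the limit by $(\tau,D)$ policies.
\end{theorem}

\begin{proof}
Let $(\tau,D)\in\mathcal C_R$. By concavity, on the segment from this point to $(2a_R,2a_R)$, where $f>R$, we can choose $(\tau_N,D_N)\to(\tau,D)$ with $f(\tau_N,D_N)\ge R_N+N^{-1/3}$ for large $N$. By Hoeffding's inequality, the block loss probability tends to zero. Lemma~\ref{lem:ach} then gives all the achievability claims.

For the converses, we show that every sequence of policies satisfies
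\begin{equation}\label{eq:master}
\limsup_N\,\limsup_TU_T(x)\le F_R(x).
\end{equation}
Fix $\rho\in(0,R)$ and $s>0$ with $(1-3s)R>\rho$, and put $b=sK$. Fix $\eta>0$ such that $2\eta\Lambda\le sK$ for large $N$. Divide time into frames of length $B$, a multiple of $\eta$. Assign each block of latency at most $x$ to the frame in which it was generated. The windows assigned to a frame lie in an interval of length $B+x$, and their rounded versions lie in a fixed interval $I$ of length $B+x+\eta$.

Choose an integer $n_0$, independent of $N$, such that $(K-2b)n_0\ge\Lambda|I|$ for large $N$. Call the frame \emph{bad} if some family of at most $n_0$ grid windows in $I$ is atypical. The number of such families does not depend on $N$. Each $M(S)$ is a sum of $N$ independent variables in $[0,|S|]$, so each family is atypical with probability at most $e^{-2b^2/N}$. The probability that a frame is bad therefore tends to zero. By stationarity, it is the same for all frames.

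Suppose that a frame is not bad. It has fewer than $n_0$ regular blocks, since the rounded windows of any $n_0$ of them would have $m(S')\le\Lambda|I|$ and would be atypical. Thus Lemma~\ref{lem:red}(b) applies, and for large $N$ its regular blocks contribute at most $(B+x)F_\rho(x)$ to the sum defining $U_T(x)$.

A bad frame contributes at most $xY/K$, where $Y$ is the number of opportunities in $I$ on all paths. The variables $Y/N$ are averages of i.i.d.\ integrable variables, so they are uniformly integrable. The expected contribution of a frame on the event that it is bad thus tends to zero. Lucky blocks add at most $xN\mu e^{-s^2K/2}\to0$ per unit time.

The left side of~\eqref{eq:master} is therefore at most $(1+x/B)F_\rho(x)$, and we let $B\to\infty$. If $q>F_R(x)$, then $x<Q_R(q)$. By continuity, $x\le Q_\rho(q)$ for $\rho$ close to $R$, and so $F_\rho(x)\le q$. This proves~\eqref{eq:master}.

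Part (a) follows from~\eqref{eq:dual}, \eqref{eq:U}, and~\eqref{eq:master}. For (b), let $x<Q_R(1)$. Then $F_R(x)<1$, so $U_T(x)<1$ for large $N$ and then large $T$. By~\eqref{eq:U}, $\bar\Delta_T=\bar\tau_T+\bar D_T>x$.

For (c), take $x=Q_R(q)$ in~\eqref{eq:U} and~\eqref{eq:master}. This gives $D+q\tau\ge Q_R(q)$ for every $q\ge0$. These are the nonvertical supporting half-planes of $\mathcal C_R$, and the vertical constraint follows by letting $q\to\infty$. Hence $(\tau,D)\in\mathcal C_R$.
\end{proof}

\section{Analysis: When Full Preemption Is Optimal}\label{sec:pre}

We remain in the many-path limit, and write $a=a_R$ and $Q=Q_R$.

\subsection{The General Criterion}

\begin{theorem}\label{th:crit}
Among fully preemptive policies, the least limiting $q$-quantile of the AoI is $(1+q)a$ for $0<q<1$, and the least limiting mean PAoI is $2a$. Suppose that the gap distribution has no atom at $a$, and let
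\[
\chi=\PP^0(X_->a\mid X_+>a).
\]
Then full preemption is asymptotically optimal among all policies for the $q$-quantile if and only if $\chi\ge q/(1+q)$, and for the mean PAoI if and only if $\chi\ge1/2$. In the latter case, one sequence of fully preemptive policies is optimal for all quantiles at once.
\end{theorem}

\begin{proof}
Let $0<a'<a$. As $F_R(a)=0$, inequality~\eqref{eq:master} shows that the rate of decoded blocks with latency at most $a'$ tends to zero. Under full preemption, decoded blocks have disjoint windows, so the others have rate at most $1/a'$. Letting $a'\uparrow a$, we obtain
\begin{equation}\label{eq:prebound}
\limsup_N\,\limsup_TU_T(x)\le(x-a)^+/a.
\end{equation}
With~\eqref{eq:U}, this gives the lower bounds $(1+q)a$ and $2a$. They are all attained by the policies with $\tau_N=D_N\to a$ from the proof of Theorem~\ref{th:limit}. It remains to decide, for $q\in(0,1]$, when $Q(q)=(1+q)a$.

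Consider the line $\tau=a-h$, $D=a+qh$. For $h<0$ we have $D<a$, so $f<R$. For small $h>0$, consecutive windows overlap by $y=(1+q)h<\tau$. Take a packet other than the first two, and shift time so that its window is $(0,D]$. Its predecessor has window $(-\tau,y]$, and all earlier packets have left by time $y-\tau<0$.

The packet is dropped in exactly two cases. In the first, its window is empty. By~\eqref{eq:palm}, this has probability
\[
V(D)=1-R-\mu qh\,\PP^0(X_+>a)+o(h).
\]
In the second, the window contains a single opportunity, which lies in $(0,y]$ and is used by the predecessor. For an opportunity in $(0,y]$ to have this property, it is sufficient that both adjacent gaps exceed $D$. It is necessary that both are at least $\tau-y$, since the predecessor would have used any earlier opportunity after time $y-\tau$. By the definition of the Palm distribution, the probability of the second case lies between
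\[
\mu y\,\PP^0(X_->D,\ X_+>D)\quad\text{and}\quad\mu y\,\PP^0(X_-\ge\tau-y,\ X_+\ge\tau-y).
\]
As there is no atom at $a$, we obtain
\begin{equation}\label{eq:slope}
f(a-h,a+qh)=R+h\mu\,\PP^0(X_+>a)\,[\,q-(1+q)\chi\,]+o(h).
\end{equation}
Here $\PP^0(X_+>a)>0$, because $V(a)>0$.

If the bracket is positive, some point on the line has $f>R$. By continuity, so does a point below the line, and $Q(q)<(1+q)a$. Otherwise, concavity gives $f\le R$ on the whole line. No point below the line can then have $f\ge R$, as the segment from it to $(2a,2a)$ would cross the line at a point with $f>R$. Hence $Q(q)=(1+q)a$.
\end{proof}

Suppose that the opportunities form a renewal process, whose gaps $X$ have a continuous distribution with a unique median $m$. Then $\chi=\PP(X>a)$, and~\eqref{eq:palm} gives $R=\E\min(X,a)/\E X$. Full preemption thus minimizes the limiting mean PAoI if and only if
\[
R\le\frac{\E\min(X,m)}{\E X}.
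\]
The threshold is $3/4$ for gaps uniform on $[0,1]$, $1/2$ for exponential gaps, and $1-1/\sqrt2\approx0.29$ when $\PP(X>t)=(1+t)^{-2}$.

\subsection{The Exponential Case}

\begin{theorem}\label{th:exp}
Consider the many-path limit with exponential paths of rate 1, so that $a=-\ln(1-R)$.
\begin{enumerate}
\item[(a)] Full preemption is asymptotically optimal for the $q$-quantile of the AoI if and only if $R\le1/(1+q)$, and for the mean PAoI if and only if $R\le1/2$. The mean latency and the mean PAoI can be minimized together if and only if $R\le1/2$.
\item[(b)] Let $y_2\approx1.678$ be the positive root of $e^y=2+2y$, and let $R_2=1-e^{-y_2}/(2+y_2)\approx0.949$. For $1/2<R\le R_2$, let $y>0$ solve $(2+y)e^y=1/(1-R)$. The minimum mean PAoI is
\[
Q(1)=y+2\ln(2+2y),
\]
attained at $\tau=\ln(2+2y)$ and $D=\tau+y\le2\tau$.
\item[(c)] The ratio $2a/Q(1)$ between the mean PAoI of the best fully preemptive policy and the optimum is less than 2, and tends to 2 as $R\to1$.
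\item[(d)] Every limit point of the minimum time-average AoI lies between $\int_0^1Q(q)\,dq$ and $Q(1/2)$. The ratio of these bounds is at most $12/11$. For $R\le1/2$, both equal $3a/2$ and full preemption is optimal. For $R>2/3$, it is strictly suboptimal.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The first claim is Theorem~\ref{th:crit} with $\chi=e^{-a}=1-R$. For $y=D-\tau\in[0,\tau]$, Lemma~\ref{lem:closed} gives
\begin{equation}\label{eq:two}
\frac1{1-f(\tau,D)}=W_\tau(D)=e^D-ye^y.
\end{equation}
Together with monotonicity, this shows that $f(\tau,a)<R$ for all $\tau<a$. By Theorem~\ref{th:limit}(c), the minimum latency $a$ then forces a mean PAoI of at least $2a$, and the point $(a,a)$ attains both values. Finally, $2a=Q(1)$ exactly when $R\le1/2$.

(b) The condition $R\le R_2$ means that $y\le y_2$, i.e., $y\le\tau$. At the stated point, \eqref{eq:two} equals $(2+y)e^y$, so $f=R$. Its partial derivatives in $\tau$ and $D$ are $(1+y)e^y$ and $e^D-(1+y)e^y$, which are equal and positive. This also holds when $y=\tau$, since the next term of~\eqref{eq:W} vanishes to second order there. By concavity of $f$, the point minimizes $\tau+D$ over $\mathcal C_R$.

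(c) We have $Q(1)>Q(0)=a$. Fix $\sigma\in(0,1)$, and choose $\tau$ with $e^{-\sigma\tau}\le1-\sigma$. By induction in~\eqref{eq:sojourn}, for all $s\ge0$,
\[
\PP(X_i\ge s)\le e^{-s}+\int_0^se^{-t}e^{-\sigma(s-t+\tau)}\,dt\le e^{-\sigma s}.
\]
Thus $f(\tau,a/\sigma)\ge R$ and $Q(1)\le\tau+a/\sigma$. Let $a\to\infty$ and then $\sigma\to1$.

(d) Theorem~\ref{th:limit}(a), Fatou's lemma, and~\eqref{eq:dual} give the lower bound
\[
\int_0^\infty(1-F_R(x))^+dx=\int_0^1Q(q)\,dq.
\]
In the same way, \eqref{eq:prebound} gives the lower bound $3a/2$ for fully preemptive policies.

For the upper bound, fix $(\tau,D)$ with $f(\tau,D)>R$. We need a tail bound on the AoI. Choose $m$ so large that, on one path, $m$ consecutive windows are all nonempty with probability less than $f(\tau,D)-R$. For $i>m$, consider the event that one of the windows $i-m,\ldots,i-1$ is empty and packet $i$ is transmitted. Its probability is at least a constant greater than $R$. An empty window $k$ forces $z_k^*=v_k$ in~\eqref{eq:fcfs}, so the event depends only on the opportunities in $((i-m)\tau,i\tau+D]$.

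Call block $i$ \emph{safe} if this event occurs, with the packet unerased, on at least $K$ paths. Safe blocks are decoded. By Hoeffding's inequality, a block is unsafe with probability at most some $\delta_N\to0$. Blocks spaced $c=(m+\lceil D/\tau\rceil)\tau$ seconds apart are safe independently. If $\theta(t)>(k+2)c$, then $k$ such blocks generated in $[t-(k+1)c,t-c]$ are all unsafe. Hence
\[
\PP(\theta(t)>(k+2)c)\le\delta_N^k,\qquad k\ge1.
\]
Together with~\eqref{eq:ach}, this gives $\limsup_N\limsup_T\bar\theta_T\le D+\tau/2$. Points with $f>R$ are dense in $\mathcal C_R$, so the upper bound $Q(1/2)$ follows. Taking $D=\tau\downarrow a$ shows that full preemption attains $3a/2$.

Since $Q$ is concave and increasing, and $Q(0)=a\ge\frac23Q(1/2)$,
\[
\int_0^1Q(q)\,dq\ge\frac{a+Q(1/2)}4+\frac{Q(1/2)}2\ge\frac{11}{12}\,Q(1/2).
\]
By (a), $Q(q)=(1+q)a$ on $[0,1]$ if $R\le1/2$, and $Q(1/2)<3a/2$ if $R>2/3$. This proves the last two claims.
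\end{proof}

\section{Numerical Results}\label{sec:num}

Table~\ref{tab} evaluates Theorem~\ref{th:exp}. Just above the threshold, full preemption loses little, but its excess PAoI reaches 13\% at $R=0.9$. For $1/2<R<R_2$, the ratio $D/\tau$ in Theorem~\ref{th:exp}(b) lies strictly between 1 and 2. This policy needs two buffer places and a timer, since a buffer limit alone only gives integer ratios.

\begin{table}[h]
\centering
\caption{Limiting mean PAoI for exponential paths of rate 1.}\label{tab}
\begin{tabular}{ccccc}
\toprule
$R$ & Optimal $\tau$ & Optimal $D$ & Minimum PAoI & Full preemption\\
\midrule
0.50 & 0.693 & 0.693 & 1.386 & 1.386\\
0.60 & 0.833 & 0.984 & 1.817 & 1.833\\
0.70 & 0.993 & 1.343 & 2.336 & 2.408\\
0.80 & 1.187 & 1.826 & 3.014 & 3.219\\
0.90 & 1.460 & 2.614 & 4.075 & 4.605\\
0.94 & 1.628 & 3.175 & 4.804 & 5.627\\
\bottomrule
\end{tabular}
\end{table}

Lemma~\ref{lem:closed} can be checked against~\cite{csp}. For the $(4,5)$ code with $\mu=1$, $\tau=2$, and $\varepsilon=0.1$, it gives decoding probabilities $0.8833$ for $L=2$ and $0.9119$ for $L=3$. Both agree with~\cite[Fig.~4]{csp}.

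The constants in Theorem~\ref{th:finite} are too large for systems of that size, but the threshold is consistent with the data reported for them. With $N=6$ and $\varepsilon=0.1$, rate $1/2$ falls between $K=2$ and $K=3$. For the smaller payload in~\cite[Fig.~11]{csp}, the best 99th percentile of the PAoI at $K=2$ is $2.77$ with $L=1$ and $2.92$ with $L=2$. At $K=3$ the order is reversed, with $3.07$ and $2.85$. This comparison is only an illustration, as it involves a small system and a different metric.

\section{Conclusion}\label{sec:conc}

Over many independent and identically distributed stationary paths, periodic sampling with a fixed deadline asymptotically minimizes any given AoI quantile, and the mean PAoI, of a coded fork-join system. Feedback, coordination, and advance knowledge of the transmission opportunities bring no gain in this limit. For exponential service, full preemption is optimal for the whole AoI distribution exactly up to an effective code rate of one half. The same rate marks the start of the conflict between latency and peak age.

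Two questions remain open. We have not found the exact minimum time-average AoI for exponential paths with $R>1/2$. In particular, we do not know whether full preemption minimizes it for $1/2<R\le2/3$. We have also not identified the optimal policy for a small number of paths, where feedback may be useful.

\end{document}
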